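# Rényi Generalization Bounds for Quantum Learning via the Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warsi, Dasgupta and Hayashi bounded the expected generalization error of a quantum learner by two modified sandwiched Rényi divergences and one classical Rényi divergence. We give a short, self-contained proof of their theorem, with the same hypotheses and constants and for every order in $(0,1)\cup(1,\infty)$. The only noncommutative estimate comes from applying the Cauchy–Schwarz inequality and the maximum modulus principle to one explicit scalar function. Evaluating this function at a single point handles the orders above and below one together. The proof uses no data-processing inequality, no variational characterization of a divergence, no Araki–Lieb–Thirring inequality and no Hölder inequality for matrices.

## I. Introduction

A learning algorithm generalizes when its loss on the training data is close to its loss on fresh data. With quantum data this comparison needs care, because training disturbs the data and the training system may be entangled with the test system. Caro et al. [2] built a framework that includes both effects, and bounded the expected generalization error in it by relative entropies.

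For classical learners, Russo and Zou [3] and Xu and Raginsky [4] controlled the expected error by mutual information. Modak, Asnani and Prabhakaran [5] obtained bounds in terms of Rényi divergences. Warsi, Dasgupta and Hayashi [1] extended the Rényi bounds to quantum learners, using a revised definition of the true loss. Their main result [1, Theorem 2] is stated with the sandwiched Rényi divergence [6], [7] for orders $\alpha\ge 1/2$, and with its reverse for $\alpha<1/2$.

The difficult step in that theorem is a change-of-measure inequality for two noncommuting states. In [1] it is deduced from the data-processing theorem of Frank and Lieb [8]. The shortest alternative we know is that of Berta, Fawzi and Tomamichel [9], who combine a variational formula from [8] with the Araki–Lieb–Thirring inequality [10], [11].

Here we prove this inequality directly from the definition of the divergence. For a suitable state $\omega$, consider the matrices
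$$G(z)=e^{zH/2}\,\sigma^{z/2}\,\omega^{(1-z)/2}.$$
They have unit Hilbert–Schmidt norm on both edges of the strip $0\le\operatorname{Re}z\le1$, and $G(\theta)$ and $G(-\theta)$ have inner product one for real $\theta$. These two observations suffice.

### Organization and contributions

- Section II fixes the definitions and proves the one analytic fact we need.
- Section III contains the new argument, which is the proof of Lemma 1, and applies it to sub-Gaussian observables.
- Section IV describes the learning framework.
- Section V compares the argument with earlier ones and records what it takes from them.
- Section VI states and proves [1, Theorem 2].

Our contribution is the proof; the inequalities themselves are known. The high-probability bounds in [1] are separate results and are not treated here.

## II. Notation, Definitions and One Fact

Hilbert spaces are finite-dimensional, as in [1], and logarithms are natural. We write $\|A\|_2=(\operatorname{Tr}[AA^\dagger])^{1/2}$. This norm is unchanged when $A$ is multiplied by a unitary on either side, and $|\operatorname{Tr}[A^\dagger B]|\le\|A\|_2\|B\|_2$ by Cauchy–Schwarz. An *order* is a number $\alpha\in(0,1)\cup(1,\infty)$, and we put
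$$\kappa_\alpha:=\min\{\alpha,1\}.$$

**Definition 1** (Classical Rényi divergence). For probability measures $P\ll Q$ and an order $\gamma$, let
$$D^c_\gamma(P\|Q):=\frac1{\gamma-1}\log\mathbb E_Q\left[\left(\frac{dP}{dQ}\right)^\gamma\right].$$
As in [1], the value is $+\infty$ if $P\not\ll Q$.

**Definition 2** (Sandwiched Rényi divergence [6], [7]). For states $\rho,\sigma$ and an order $\alpha$, let
$$\tilde D_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\operatorname{Tr}\left[\left(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha\right],$$
with powers taken on the support. The value is $+\infty$ if $\alpha<1$ and $\rho\perp\sigma$, or if $\alpha>1$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\sigma$.

**Definition 3** (Modified sandwiched Rényi divergence [1]). For an order $\alpha$, let
$$\overline D_\alpha(\rho\|\sigma):=\begin{cases}\dfrac{\alpha}{1-\alpha}\,\tilde D_{1-\alpha}(\sigma\|\rho),&\alpha<1/2,\\[2mm] \tilde D_\alpha(\rho\|\sigma),&\alpha\ge1/2.\end{cases}$$

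For every state $\eta$,
$$\overline D_\alpha(\eta\otimes\rho\,\|\,\eta\otimes\sigma)=\overline D_\alpha(\rho\|\sigma),\tag{1}$$
because the common factor multiplies the trace in Definition 2 by $\operatorname{Tr}[(\eta^{1/\alpha})^\alpha]=1$.

**Definition 4** (Sub-Gaussianity). A Hermitian operator $L$ is $\mu$-sub-Gaussian in the state $\rho$ if
$$\log\operatorname{Tr}[e^{\lambda L}\rho]\le\lambda\operatorname{Tr}[L\rho]+\frac{\lambda^2\mu^2}2\qquad\text{for all }\lambda\in\mathbb R.$$
An integrable function $f$ is $\tau$-sub-Gaussian under $P$ if $\log\mathbb E_P[e^{\lambda f}]\le\lambda\mathbb E_P[f]+\lambda^2\tau^2/2$ for all $\lambda\in\mathbb R$. Throughout, $0<\mu,\tau<\infty$.

**Fact 1** (Maximum principle in a strip; see [12, Ch. 12]). *Let $F$ be an entire function that is bounded on the strip $0\le\operatorname{Re}z\le1$, and let $N>0$. If $|F|\le N$ on both edges of the strip, then $|F|\le N$ on the whole strip.*

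*Proof.* Fix $\varepsilon>0$. The function $F(z)/(1+\varepsilon z)$ has modulus at most $N$ on the boundary of the rectangle $[0,1]+i[-T,T]$ once $T$ is large. By the maximum modulus principle, the same bound holds inside. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

## III. Change of Measure and Its Application to Sub-Gaussian Observables

**Lemma 1** (Quantum change of measure). *Let $\alpha\ge1/2$ be an order and let $\theta:=1-1/\alpha$, so that $0<|\theta|\le1$. For all states $\rho,\sigma$ and every Hermitian $H$,*
$$\frac1\theta\log\operatorname{Tr}[e^{\theta H}\rho]\le\tilde D_\alpha(\rho\|\sigma)+\log\operatorname{Tr}[e^H\sigma].\tag{2}$$

*Proof.* Suppose first that $\rho$ and $\sigma$ are invertible. Adding a constant to $H$ shifts both sides equally, so we may assume $\operatorname{Tr}[e^H\sigma]=1$. Put
$$X:=\sigma^{-\theta/2}\rho\,\sigma^{-\theta/2},\qquad\omega:=\frac{X^\alpha}{\operatorname{Tr}[X^\alpha]},\qquad G(z):=e^{zH/2}\sigma^{z/2}\omega^{(1-z)/2},$$
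and let $N:=\|G(\theta)\|_2>0$. Since $1-\theta=1/\alpha$, Definition 2 gives $\omega^{1-\theta}=e^{-\theta\tilde D_\alpha(\rho\|\sigma)}X$. Hence
$$N^2=\operatorname{Tr}\left[e^{\theta H}\sigma^{\theta/2}\omega^{1-\theta}\sigma^{\theta/2}\right]=e^{-\theta\tilde D_\alpha(\rho\|\sigma)}\operatorname{Tr}[e^{\theta H}\rho].$$
So (2) says that $N\le1$ if $\theta>0$, and that $N\ge1$ if $\theta<0$.

For real $t$,
$$\begin{aligned}G(it)&=e^{itH/2}\sigma^{it/2}\,\big(\omega^{1/2}\big)\,\omega^{-it/2},\\ G(1+it)&=e^{itH/2}\,\big(e^{H/2}\sigma^{1/2}\big)\,\sigma^{it/2}\omega^{-it/2}.\end{aligned}$$
The matrices in parentheses have $\|\cdot\|_2$-norm one, because $\operatorname{Tr}[\omega]=\operatorname{Tr}[e^H\sigma]=1$. All the other factors are unitary. By Cauchy–Schwarz, the function
$$F(z):=\operatorname{Tr}\left[G(\theta)^\dagger G(z)\right]$$
therefore has modulus at most $N$ on both edges of the strip. It is a finite linear combination of exponentials $e^{cz}$ with $c$ real, so it is entire and bounded on the strip. Fact 1 gives
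$$\big|F(|\theta|)\big|\le N.\tag{3}$$
If $\theta>0$, then $F(|\theta|)=N^2$, so $N\le1$. If $\theta<0$, the inner factors cancel:
$$F(|\theta|)=\operatorname{Tr}\left[\omega^{\frac{1-\theta}2}\sigma^{\frac\theta2}e^{\frac{\theta H}2}\cdot e^{-\frac{\theta H}2}\sigma^{-\frac\theta2}\omega^{\frac{1+\theta}2}\right]=\operatorname{Tr}[\omega]=1,$$
so $N\ge1$. This proves (2) for invertible states.

For general states we may assume $\tilde D_\alpha(\rho\|\sigma)<\infty$. Mix each state with weight $\varepsilon$ of the maximally mixed state, and let $\varepsilon\to0$. Only the convergence of $\operatorname{Tr}[X^\alpha]$ needs checking. For $\alpha<1$ it follows from the continuity of positive powers. For $\alpha>1$, both perturbed states are block diagonal on $\operatorname{supp}\sigma\oplus\ker\sigma$. The first block converges because $\sigma$ is invertible there, and the second contributes at most $\varepsilon$ to the trace. ∎

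**Remark 1.** The point $|\theta|$ lies in the strip exactly when $\alpha\ge1/2$. This is the threshold that appears in Definition 3.

The classical counterpart holds at every order and is well known [13].

**Lemma 2** (Classical change of measure). *Let $\gamma$ be an order and let $\theta:=1-1/\gamma$. If $\mathbb E_P[e^{\theta h}]$ and $\mathbb E_Q[e^h]$ are finite, then*
$$\frac1\theta\log\mathbb E_P[e^{\theta h}]\le D^c_\gamma(P\|Q)+\log\mathbb E_Q[e^h].$$

*Proof.* We may assume that $u=dP/dQ$ exists. The scalar Hölder inequality gives
$$\begin{aligned}\mathbb E_P[e^{\theta h}]&=\mathbb E_Q\left[(u^\gamma)^{1/\gamma}(e^h)^\theta\right]\le\mathbb E_Q[u^\gamma]^{1/\gamma}\;\mathbb E_Q[e^h]^\theta&&\text{if }\gamma>1,\\ \mathbb E_Q[u^\gamma]&=\mathbb E_Q\left[(ue^{\theta h})^\gamma(e^h)^{1-\gamma}\right]\le\mathbb E_P[e^{\theta h}]^\gamma\;\mathbb E_Q[e^h]^{1-\gamma}&&\text{if }\gamma<1.\end{aligned}$$
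Take logarithms. Divide the first line by $\theta>0$ and the second by $\gamma-1<0$. ∎

**Lemma 3** (Difference of means). *Let $\alpha$ and $\gamma$ be any orders.*

*(i) If $L$ is $\mu$-sub-Gaussian in both $\rho$ and $\sigma$, then*
$$\big|\operatorname{Tr}[L\rho]-\operatorname{Tr}[L\sigma]\big|\le\sqrt{2\mu^2\,\overline D_\alpha(\rho\|\sigma)/\kappa_\alpha}.$$

*(ii) If $f$ is $\tau$-sub-Gaussian under both $P$ and $Q$, then*
$$\big|\mathbb E_P[f]-\mathbb E_Q[f]\big|\le\sqrt{2\tau^2D^c_\gamma(P\|Q)/\kappa_\gamma}.$$

*Proof.* Let $\alpha\ge1/2$ and $\theta=1-1/\alpha$. Shift $L$ by a constant so that $\operatorname{Tr}[L\sigma]=0$, and put $\Delta:=\operatorname{Tr}[L\rho]$. For real $\lambda$,
$$\lambda\Delta+\min\{\theta,0\}\frac{\lambda^2\mu^2}2\;\overset{a}{\le}\;\frac1\theta\log\operatorname{Tr}[e^{\theta\lambda L}\rho]\;\overset{b}{\le}\;\tilde D_\alpha(\rho\|\sigma)+\frac{\lambda^2\mu^2}2.$$
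For $\theta<0$, step $a$ is sub-Gaussianity in $\rho$, divided by $\theta$. For $\theta>0$, it is Jensen's inequality for the outcome distribution of $L$ in $\rho$. Step $b$ is Lemma 1 with $H=\lambda L$, followed by sub-Gaussianity in $\sigma$.

Since $1-\min\{\theta,0\}=1/\kappa_\alpha$, the choice $\lambda=\kappa_\alpha\Delta/\mu^2$ gives
$$\tilde D_\alpha(\rho\|\sigma)\ge\lambda\Delta-\frac{\lambda^2\mu^2}{2\kappa_\alpha}=\frac{\kappa_\alpha\Delta^2}{2\mu^2}.$$
This is (i) for $\alpha\ge1/2$. For $\alpha<1/2$ we have $\overline D_\alpha(\rho\|\sigma)/\alpha=\tilde D_{1-\alpha}(\sigma\|\rho)/(1-\alpha)$, so (i) is the case of order $1-\alpha$ with the states exchanged.

The same two displays prove (ii) at every order, with Lemma 2 in place of Lemma 1. ∎

## IV. The Quantum Learning Framework

We use the model of [2] with the true loss of [1]. A classical sample $S$ has law $P_S=P^n$. Given $S=s$, the quantum data are in a state $\rho(s)$ on $\mathcal H^{te}\otimes\mathcal H^{tr}$, which may be entangled.

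The learner measures the training system with a POVM depending on $s$, and obtains a hypothesis $w$ in a discrete set. It then applies a channel from $\mathcal H^{tr}$ to $\mathcal H^{hyp}$, which may depend on $(w,s)$. This determines a joint law $P_{WS}$ and conditional output states $\sigma(w,s)$ on $\mathcal H^{te}\otimes\mathcal H^{hyp}$. We consider only hypotheses with $P_W(w)>0$, and set
$$\rho_{te}(s):=\operatorname{Tr}_{tr}[\rho(s)],\qquad\sigma_{hyp}(w,s):=\operatorname{Tr}_{te}[\sigma(w,s)],\qquad\sigma_{hyp}(w):=\mathbb E_{S\sim P_{S|W=w}}[\sigma_{hyp}(w,S)].$$

The loss is given by Hermitian observables $\hat L(w,s)$ on $\mathcal H^{te}\otimes\mathcal H^{hyp}$. It will be evaluated in three states:
$$\sigma_0(w,s):=\sigma(w,s),\qquad\sigma_1(w,s):=\rho_{te}(s)\otimes\sigma_{hyp}(w,s),\qquad\sigma_2(w,s):=\rho_{te}(s)\otimes\sigma_{hyp}(w).$$
Write $\ell_j(w,s):=\operatorname{Tr}[\hat L(w,s)\,\sigma_j(w,s)]$ for $j=0,1,2$.

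**Definition 5** (Losses and expected generalization error [1]). The empirical loss is $\ell_0(w,s)$, and the true loss is $l(w):=\mathbb E_{\bar S\sim P_S}[\ell_2(w,\bar S)]$. The expected generalization error is
$$\overline{\mathrm{gen}}:=\mathbb E_{(W,S)\sim P_{WS}}\left[l(W)-\ell_0(W,S)\right].$$
As in [1], this expectation is understood to exist.

## V. Discussion of Earlier Proofs

### A. The change-of-measure inequality

Up to rescaling $H$, inequality (2) is the bound of [1, Lemma 4] for $\alpha\ge1/2$. The argument there passes through the measured Rényi divergence. It uses the variational formula for that divergence [9, Lemma 3 and Theorem 4] and data processing for $\tilde D_\alpha$ [8]. The proof in [8] rests in turn on concavity and convexity theorems for trace functions.

The proof of [9, Theorem 6] avoids data processing. It applies the Araki–Lieb–Thirring inequality inside the Frank–Lieb variational formula, which is an infimum for $\alpha<1$ and a supremum for $\alpha>1$. One can replace that formula by the Hölder inequality for Schatten norms, as [1, Lemma 3] does for the larger Petz divergence. Either version takes two matrix results as input. Lemma 1 needs neither of them, and it treats both ranges of $\alpha$ through the single estimate (3).

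Complex interpolation is an established tool in this area, and our proof is indebted to it. Beigi [14] used it to prove data processing for $\alpha>1$. Sutter, Berta and Tomamichel [15] used it in Schatten norms to prove and extend the Araki–Lieb–Thirring inequality. The closest in method are Berta, Scholz and Tomamichel [16]. They interpolate Hilbert-space-valued functions that contain an auxiliary state, and reach orders below one by duality of the Araki–Masuda norms.

The state $\omega\propto X^\alpha$ is the usual extremizer in Hölder's inequality. Our simplification is to fix this state at the outset and build it into $G$. Only the Hilbert–Schmidt norm then occurs, and duality reduces to the identity $G(\theta)^\dagger G(-\theta)=\omega$.

### B. The generalization bounds

The passage from change of measure to a difference of means in Lemma 3 follows [5] and [1, Lemma 5]. Part (ii) is the classical result that [1] quotes from [5]. The three-term decomposition in the next section is that of [1].

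Later work proves related but different statements. Dasgupta, Warsi and Hayashi [17] bound the expected error by a single information quantity, under other sub-Gaussian assumptions. Zhou, Shiu and Liu [18] refine the high-probability bounds of [1]. Rey-Bellet [19] studies extremal expectations over sandwiched Rényi balls. His comparison with the measured problem [19, Proposition 6.1] uses the Golden–Thompson and Araki–Lieb–Thirring inequalities.

## VI. Rényi Bounds on the Expected Generalization Error

The following assumption collects the five conditions in [1, Assumptions 5 and 6].

**Assumption 1.** For every $(w,s)$, the observable $\hat L(w,s)$ is $\mu$-sub-Gaussian in each of $\sigma_0(w,s)$, $\sigma_1(w,s)$ and $\sigma_2(w,s)$. For every $w$, the function $\ell_2(w,\cdot)$ is $\tau$-sub-Gaussian under both $P_S$ and $P_{S|W=w}$.

**Theorem 1** (Warsi, Dasgupta and Hayashi [1, Theorem 2]). *Suppose that Assumption 1 holds, and let $I=(0,1)$ or $I=(1,\infty)$. Then*
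$$\begin{aligned}|\overline{\mathrm{gen}}|\le{}&\inf_{\alpha\in I}\;\mathbb E_{P_{WS}}\Bigg[\sqrt{\frac{2\mu^2\,\overline D_\alpha\big(\sigma(W,S)\,\|\,\rho_{te}(S)\otimes\sigma_{hyp}(W,S)\big)}{\kappa_\alpha}}+\sqrt{\frac{2\mu^2\,\overline D_\alpha\big(\sigma_{hyp}(W,S)\,\|\,\sigma_{hyp}(W)\big)}{\kappa_\alpha}}\Bigg]\\ &+\inf_{\gamma\in I}\;\mathbb E_{P_W}\Bigg[\sqrt{\frac{2\tau^2D^c_\gamma(P_{S|W}\,\|\,P_S)}{\kappa_\gamma}}\Bigg].\end{aligned}\tag{4}$$

**Remark 2.** For $I=(0,1)$ the denominators are $\alpha$ and $\gamma$, and for $I=(1,\infty)$ they equal one. These are exactly the two bounds of [1, Theorem 2].

*Proof.* Fix $\alpha,\gamma\in I$. Apply Lemma 3(i) to the pairs $(\sigma_0,\sigma_1)$ and $(\sigma_1,\sigma_2)$, using (1) for the second pair. Apply Lemma 3(ii) to $\ell_2(w,\cdot)$. This gives
$$\begin{aligned}|\ell_1(w,s)-\ell_0(w,s)|&\le\sqrt{2\mu^2\,\overline D_\alpha\big(\sigma(w,s)\,\|\,\rho_{te}(s)\otimes\sigma_{hyp}(w,s)\big)/\kappa_\alpha},\\ |\ell_2(w,s)-\ell_1(w,s)|&\le\sqrt{2\mu^2\,\overline D_\alpha\big(\sigma_{hyp}(w,s)\,\|\,\sigma_{hyp}(w)\big)/\kappa_\alpha},\\ \big|l(w)-\mathbb E[\ell_2\mid W=w]\big|&\le\sqrt{2\tau^2D^c_\gamma(P_{S|W=w}\,\|\,P_S)/\kappa_\gamma}.\end{aligned}$$
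We may assume that the three right-hand sides are integrable under $P_{WS}$, since otherwise the bound for this $\alpha$ and $\gamma$ is trivial. With all expectations taken under $P_{WS}$,
$$\overline{\mathrm{gen}}=\mathbb E[\ell_1-\ell_0]+\mathbb E[\ell_2-\ell_1]+\mathbb E\big[\,l(W)-\mathbb E[\ell_2\mid W]\,\big].$$
Apply the triangle inequality, insert the three estimates, and take the infima over $\alpha$ and $\gamma$. ∎

## VII. Conclusion

The expected generalization bound of [1] follows in full from the scalar Hölder and Jensen inequalities, Cauchy–Schwarz, and one use of the maximum modulus principle. Table I lists what each route to the quantum step takes as given.

**Table I.** Inputs to the proofs of inequality (2).

| | Proof in [1] | Route through [9, Theorem 6] | This paper |
|---|---|---|---|
| Variational formula | For the measured Rényi divergence | For the sandwiched Rényi divergence, or Schatten Hölder in its place | None |
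| Further matrix theorem | Data processing | Araki–Lieb–Thirring | None |
| Orders above and below one | Separate cases of the cited theorems | Separate cases of the variational formula | One function, evaluated at $\lvert\theta\rvert$ |
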